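# Spectral Separation Need Not Stabilize the Top Subspace of the Hessian and Gradient Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The stabilization of the top Hessian subspace during training has recently been attributed to the gap between outlier and bulk eigenvalues. We show that no outlier-to-bulk ratio is sufficient on its own. Take any fixed $C$-class dataset, append $d$ constant coordinates to each input, and train a two-layer ReLU network of width $m\propto d$ by gradient flow from Gaussian initialization. As $d\to\infty$, on every bounded time interval, the Hessian and the gradient covariance have $C-1$ outliers whose ratio to the bulk diverges. Both top subspaces agree asymptotically with the span of the centered per-class gradients. We compute the limiting principal angles between the top subspaces at any two times. Under He initialization, on every linearly separable binary dataset, the angle from the initial subspace tends to $\arccos\big(\lim\frac{d}{d+m}\big)$ when first $d$ and then time go to infinity. This is $60^\circ$ for $m=d$. Shifting initialization variance between the layers leaves the limiting predictions and normalized spectra at positive times unchanged, yet gives this angle any value in $(0^\circ,90^\circ]$.

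## 1 Introduction

The loss Hessian of a neural classifier typically has about one large eigenvalue per class, standing apart from a bulk near zero [1, 2]. Gur-Ari, Roberts and Dyer [3] observed that the corresponding eigenspace changes little over long stretches of training. Slow motion of Hessian eigenspaces is now also used as an assumption, for example in the river-valley analysis of learning rate schedules [4]. It is therefore useful to know which measurable properties of a training run guarantee it.

Liao and Kyrillidis [5] propose an answer. They introduce an instability metric, which divides subspace change by parameter change. They find empirically that the top-$(C-1)$ subspaces of the Hessian and the gradient covariance match the span of the centered per-class gradients. They then bound the speed of this span under gradient flow in terms of the curvature outside it, and attribute stabilization to the separation of outliers from the bulk. Their bound also contains other factors, so it leaves open whether a sharper analysis could derive stability from separation alone.

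Top subspaces are known to move in some settings. Chen et al. [6] prove rotation by more than $75^\circ$ per step in a two-sample logistic regression, caused by large step sizes. Ben Arous et al. [7, 8] describe outlier eigenspaces of Hessian blocks along SGD on Gaussian mixtures, including eigenspaces that evolve during training. Fort et al. [9] track the related mean logit gradients empirically. We know of no earlier result that computes the rotation for the full Hessian of a ReLU network with a diverging gap, or shows that this rotation can vary while the limiting spectra stay fixed.

To decide *whether separation is enough*, we pad an arbitrary dataset with a constant background and train an ordinary two-layer ReLU network on it. That a large mean in the inputs or activations creates outliers is well known [10, 11, 12, 13]. Our task is to follow these outliers while the network learns. The main difficulty is that the largest curvature diverges with the dimension, and some neurons can cross the ReLU kink.

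To find *what determines the rotation*, we reduce the dynamics to a matrix ODE of fixed size. The predictor obeys the equation that Tu, Aranguri and Jacot [14] derived for wide linear networks (see also [15]), and the hyperbolic structure behind it goes back to Saxe et al. [16]. The top subspace depends on one further parameter, which the predictor does not see. In this padded model, as the dimension grows, we prove the following.

- **Separation and identification.** On bounded time intervals, the outlier-to-bulk ratio is at least of order $\sqrt d/\log^5 d$, and the identifier of [5] is asymptotically exact (Theorem 1).
- **Exact rotation.** The principal angles have explicit limits. If the class means are not all equal, the instability metric has a positive lower bound that does not shrink as the gap grows (Theorems 2 and 3).
- **Same spectra, different rotation.** On separable binary data, networks with the same limiting predictions and normalized spectra attain every long-time overlap in $[0,1)$ (Theorem 4).

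**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order, with $\sigma_j=0$ beyond the rank. Throughout, $K=C-1\ge1$, and the columns of $E\in\mathbb R^{C\times K}$ form an orthonormal basis of the vectors with zero sum.

## 2 Is a Large Gap Enough?

Fix a dataset $(z_i,y_i)_{i\le n}$ with $z_i\in\mathbb R^k$ and $y_i\in[C]$, in which every class occurs. Pad each input to $x_i=(z_i,\mathbf 1_d)$, as when a small image is placed on a large uniform background. We train both layers of

$$f(\theta,x)=\sum_{j=1}^m w_j\,(a_j^\top x)_+,\qquad w_j\in\mathbb R^C,\quad a_j\in\mathbb R^{k+d},$$

on the mean cross-entropy loss $\mathcal L$. We let $d\to\infty$ with $m/d\to\gamma\in(0,\infty)$. The initial weights are independent, with

$$w_j\sim N\Big(0,\frac{2\alpha_d^2}{m}I\Big),\qquad a_j\sim N\Big(0,\frac{2\beta_d^2}{m}I\Big),\qquad \alpha_d\to\alpha\ge0,\quad\beta_d\to\beta>0 .$$

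The total scale and the first layer's share of it are

$$\kappa=\alpha^2+\beta^2,\qquad \rho=\beta^2/\kappa\in(0,1].$$

He initialization [17] has $\alpha^2=1$ and $\beta^2=\gamma$, so $1-\rho=\lim d/(d+m)$. A zero-initialized output layer has $\rho=1$. All theorems below concern this setting.

**Derivatives.** A gate $s_{ij}$ equals $1$ if $a_j^\top x_i>0$, equals $0$ if $a_j^\top x_i<0$, and may be any number in $[0,1]$ otherwise. Gradients and Hessians are computed with the gates held fixed, as in automatic differentiation. Away from the kinks they are the classical derivatives.

Let $\hat g_i$ be the gradient of sample $i$. Let $g_c,H_c$ be the gradient and Hessian of the mean loss on class $c$, and $g,H$ those of $\mathcal L$. The gradient covariance is $\Sigma=\frac1n\sum_i(\hat g_i-g)(\hat g_i-g)^\top$. The identifier of [5] is $\operatorname{span}\{g_c-g\}_{c\le C}$, and $P$ denotes its orthogonal projector.

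**Training.** A gradient flow is a locally absolutely continuous curve with $\dot\theta=-g$ for almost every $t$, for some choice of gates. Such curves exist for all time (Appendix A). Our results hold simultaneously for every gradient flow and every choice of gates.

**Metrics.** If $U(t)$ is an orthonormal basis of the top-$K$ eigenspace of $H(t)$, the metrics of [3] and [5] are

$$\mathrm{Overlap}(s,t)=\frac1K\|U(s)^\top U(t)\|_F^2,\qquad \mathrm{Instability}(s,t)=\frac{\sqrt{1-\mathrm{Overlap}(s,t)}}{\|\theta(s)-\theta(t)\|}.$$

If separation were enough, the overlap along a path of bounded length would tend to $1$ whenever the outlier-to-bulk ratio diverges.

## 3 Structure and Rotation of the Top Subspace

### 3.1 Identifying the Top Subspace

We first show that the spectral picture of [5] becomes exact in this network. Put $\eta=(\log d)^5/\sqrt d$.

**Theorem 1.** *Fix $T,\delta>0$. For all large $d$, with probability at least $1-\delta$, the following hold for all $t\in[0,T]$ and each $M\in\{H,H_1,\dots,H_C,\Sigma\}$.*

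1. *The top $K$ eigenvalues of $M$ are $\Theta(d)$. All others are $O(\eta d)$ in absolute value.*
2. *$P$ has rank $K$ and is within $O(\sqrt\eta)$ of the top-$K$ eigenprojector of $M$. Moreover, $\|(I-P)M\|/\|M\|=O(\sqrt\eta)$.*
3. *$\|(I-P)H(I-P)\|=O(\eta d)$, and $\lambda_{\min}(H_c)\ge-O(\sqrt d)$ for every $c$.*
4. *The initial loss and the path length $\int_0^T\|\dot\theta\|\,dt$ are $O(1)$.*

*The implied constants depend only on the unpadded dataset and on $\alpha,\beta,\gamma,T,\delta$.*

For this model, Theorem 1 supplies the justification of the identifier that [5] lists as open. By part 2, the limits below are the same for the Hessian, the gradient covariance and the identifier, so we speak simply of the top subspace.

### 3.2 Exact Motion of the Top Subspace

For $f\in\mathbb R^K$ let $\ell_i(f)=-\log\operatorname{softmax}(Ef)_{y_i}$. For $Z\in\mathbb R^{K\times k}$ and $q\in\mathbb R^K$ define

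$$\mathcal L_0(Z,q)=\frac1n\sum_i\ell_i(Zz_i+q),\qquad \bar{\mathcal L}(Z)=\min_q\mathcal L_0(Z,q).$$

Thus $\bar{\mathcal L}$ is the softmax regression loss on the unpadded data, with the bias optimized out. Let $\Phi(t)$ be the square matrix, with diagonal blocks of sizes $K$ and $k$, that solves

$$\dot\Phi=-\Phi\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad R=\nabla\bar{\mathcal L}(Z),\qquad Z=\kappa\,\Phi_{11}^\top\Phi_{12},\qquad\Phi(0)=I.\tag{1}$$

By Lemma 1 the solution is global and $\Phi_{11}$ is invertible. The matrix $Z(t)$ will be the linear map that the network has learned. Equation (1) involves $\kappa$ but not $\rho$. Set

$$Y(t)=\begin{pmatrix}I\\ \Phi_{21}(t)\end{pmatrix}\Phi_{11}(t)^{-1},\qquad \psi(\sigma)=\left(\frac{2\kappa}{\kappa+\sqrt{\kappa^2+4\sigma^2}}\right)^{1/2}.$$

The columns of $Y$ are orthonormal, and $\psi$ decreases from $\psi(0)=1$ to $0$.

We call the data *separable* if some affine classifier labels every $z_i$ correctly with positive margin. The *one-hot dataset* has $n=k=C$, $z_c=e_c$ and $y_c=c$.

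**Theorem 2.** *Fix $T$. Uniformly in $s,t\in[0,T]$, the cosines of the principal angles between the top subspaces at times $s$ and $t$ converge in probability to the singular values of*

$$\Omega(s,t)=(1-\rho)I+\rho\,Y(s)^\top Y(t).\tag{2}$$

*The limiting angles $\vartheta_1(t)\ge\dots\ge\vartheta_K(t)$ between times $0$ and $t$ satisfy*

$$1-\rho-\rho\,\psi\big(\sigma_K(Z(t))\big)\ \le\ \cos\vartheta_j(t)\ \le\ 1-\rho+\rho\,\psi\big(\sigma_j(Z(t))\big).\tag{3}$$

*If the data are separable, then $\limsup_{t\to\infty}\cos\vartheta_1(t)\le1-\rho$. If they are separable with $C=2$, or are the one-hot dataset with any $C$, then $\cos\vartheta_j(t)\to1-\rho$ for every $j$.*

Every nonzero singular value of the learned map therefore forces a nonzero angle. Since each $\ell_i$ is $\sqrt2$-Lipschitz,

$$\bar{\mathcal L}(0)-\bar{\mathcal L}(Z(t))\le\sqrt2\,\max_i\|z_i\|\;\sigma_1(Z(t)).\tag{4}$$

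So the network cannot improve on the best constant prediction without turning its top subspace. In the last two cases of Theorem 2, the final angle does not depend on the data. With He initialization and $m=d$, every principal angle tends to $60^\circ$ and the overlap tends to $1/4$.

The next theorem gives the speed of this motion.

**Theorem 3.** *Suppose the class means of the $z_i$ are not all equal, and fix $t\ge0$. For all small $h>0$, $\mathrm{Instability}(t,t+h)$ converges in probability as $d\to\infty$. As $h\to0$, this limit tends to a number $\mathcal I(t)$ with*

$$\frac{\beta}{\sqrt{K\big(\kappa^2+4\|Z(t)\|^2\big)}}\ \le\ \mathcal I(t)\ \le\ \frac{\beta\,\psi\big(\sigma_K(Z(t))\big)}{\kappa\sqrt K}.$$

*In particular, $\mathcal I(0)=\beta/(\kappa\sqrt K)$.*

The gap appears in neither bound. For a fixed initialization scheme, the instability can become small only when the learned map is large, and it does become small when $\sigma_K(Z)$ is large. By (3), the subspace has by then already turned.

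## 4 Limits of a Spectral Explanation

### 4.1 Connecting to the Bounds of Liao and Kyrillidis

Let $\varepsilon=\|(I-P)H(I-P)\|$, and let $\nu\ge0$ be the least number with $H_c\succeq-\nu I$ for all $c$. Let $G$ have rows $g_c-g$ for $c\le K$. For smooth losses, and up to constants depending on $C$ and the class proportions, Theorems 1 and 2 of [5] give

$$\frac{\|\dot P\|_F}{\|\dot\theta\|}\ \lesssim\ \sqrt{\frac{\varepsilon+\nu}{\|H\|+\nu}}\ \cdot\ \frac{\|H\|+\nu}{\sigma_{\min}(G)}.$$

The first factor measures separation, and in our network it tends to zero. The second is at least of order $\sqrt d$, because curvature is of order $d$ while gradients are $O(\sqrt d)$.

No refinement can leave separation as the only factor. Fix $T>0$ and a dataset whose class means are not all equal. There is no function $\varphi$ with $\varphi(x)\to0$ as $x\to0$ such that

$$1-\mathrm{Overlap}(0,T)\ \le\ \varphi\Big(\sup_{t\le T}\frac{\varepsilon+\nu}{\lambda_K(H)}\Big)$$

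holds for all networks of Section 2. This remains so if $\varphi$ may depend on the unpadded data, on $T$, and on bounds for the initial loss and the path length.

Indeed, the argument of $\varphi$ tends to zero by Theorem 1. By Lemma 1, $\bar{\mathcal L}(Z(t))$ strictly decreases, so (3) and (4) give the left side a positive limit. Since the path length is bounded, the same conclusion holds for $\mathrm{Instability}(0,T)$.

This is compatible with high overlaps between nearby checkpoints. By the uniformity in Theorem 2, the overlap tends to $1$ over any time span $o(1)$. Such a span corresponds to $o(d)$ steps of size $1/\lambda_1(H)$. The rotation takes place over the longer time that the network needs to learn.

### 4.2 Networks with the Same Spectra and Different Rotation

One might still hope to predict the rotation from the loss curve together with all the normalized eigenvalues. The next theorem shows that their limits do not determine it.

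**Theorem 4.** *Fix the dataset, $\kappa>0$ and $0<t_0<T$. Uniformly on $[t_0,T]$, the following converge in probability to limits that depend on neither $\rho$ nor $\gamma$:*

1. *the predicted probabilities on all training samples, and hence the loss;*
2. *the eigenvalues of $H/d$, $H_c/d$ and $\Sigma/d$;*
3. *the inner products $\hat g_i^\top\hat g_{i'}/d$ of the per-sample gradients at a common time.*

*All limiting principal cosines, between any two times, are at least $1-2\rho$. On separable binary data and on the one-hot dataset,*

$$\lim_{t\to\infty}\ \lim_{d\to\infty}\ \mathrm{Overlap}(0,t)=(1-\rho)^2,$$

*where the inner limit is in probability.*

For small $\rho$, the top subspace is almost frozen throughout training. For $\rho=1$, on these datasets, it becomes orthogonal to its initial position. The quantities in parts 1–3 cannot distinguish the two runs in the limit. Neither can the alignment of the Hessian, the covariance and the identifier, which is asymptotically perfect in both.

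## 5 Conclusion

We computed the motion of the top Hessian subspace for a two-layer ReLU network on padded data. The gap diverges and the per-class gradient identifier becomes exact, yet the subspace turns by a constant angle as the network learns. The angle depends on how the initialization variance is divided between the layers, which the limiting spectra do not record. A general theory of stabilization therefore needs an assumption beyond the outlier-to-bulk ratio along the training path.

Our results do not contradict the inequalities or experiments of [5]. They concern gradient flow, two layers and a dominant constant background, and in this limit the network acts on the data as an affine classifier. It remains open to determine the rotation *i)* in deeper networks, *ii)* under SGD with step size of order $1/\lambda_1(H)$, and *iii)* when a constant fraction of the gates depend on the input.

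## A Setup for the Proofs

**Coordinates.** Let $v_j\in\mathbb R^k$ be the first $k$ entries of $a_j$, and let $u_j=a_j^\top(0,\mathbf 1_d)/\sqrt d$. Every sample loss depends only on the orthonormal coordinates $(E^\top w_j,v_j,u_j)$. The other coordinates never move and contribute only zero rows and columns, so we drop them and write $w_j\in\mathbb R^K$ for $E^\top w_j$. Put

$$\zeta_{ij}=v_j^\top z_i+\sqrt d\,u_j,\qquad f_i=\sum_jw_j(\zeta_{ij})_+,\qquad p_i=\operatorname{softmax}(Ef_i),$$

$$r_i=\nabla\ell_i(f_i)=E^\top(p_i-e_{y_i}),\qquad A_i=\nabla^2\ell_i(f_i)\succ0 .$$

Note that $\|r_i\|\le\sqrt2$. Let $J_i$ be the Jacobian of $f_i$, so that $\hat g_i=J_i^\top r_i$. For $b\in\mathbb R^K$, the $(w_j,v_j,u_j)$ components of $J_i^\top b$ are

$$\big((\zeta_{ij})_+\,b,\ \ s_{ij}(w_j^\top b)z_i,\ \ \sqrt d\,s_{ij}\,w_j^\top b\big).\tag{5}$$

**Existence and energy.** As the gates vary, the values of $-g$ form a nonempty compact convex set that is upper semicontinuous in $\theta$. A differential inclusion with these properties has a local absolutely continuous solution [18, Chapter 2].

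An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\frac{d}{dt}(\zeta_{ij})_+=s_{ij}\dot\zeta_{ij}$ almost everywhere, and

$$\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2,\qquad \int_0^T\|\dot\theta\|\,dt\le\sqrt{T\mathcal L(\theta(0))}.\tag{6}$$

In particular, every solution extends to all times.

**Three groups of neurons.** Put $\omega=\log d$ and $\tau=\omega^3/d$. Define $\mathcal N_+$, $\mathcal N_-$ and $\mathcal N_0$ by the conditions $u_j(0)>\tau$, $u_j(0)<-\tau$ and $|u_j(0)|\le\tau$, respectively.

Using only $j\in\mathcal N_+$, let $W$ have columns $w_j$, let $V$ have rows $v_j^\top$, and let $u$ have entries $u_j$. Set

$$X=(W^\top,V),\qquad \hat Z=WV,\qquad q=\sqrt d\,Wu,\qquad D=\operatorname{diag}(\alpha I_K,\beta I_k),$$

$$\bar r=\frac1n\sum_ir_i,\qquad \hat R=\frac1n\sum_ir_iz_i^\top,\qquad\Lambda(t)=\sqrt d\int_0^t\bar r(s)\,ds .$$

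We fix $T,\delta$ and work on the event of Lemma 2. All $O(\cdot)$ and $o(\cdot)$ bounds as $d\to\infty$ are deterministic on that event, and uniform over times, flows and gates. Since $\delta$ is arbitrary, an $o(1)$ bound gives convergence in probability. The lemmas in Appendix F do not use the theorems.

## B Proof of Theorem 1

Part 4 is contained in Lemma 3(c). That lemma also bounds the logits. So all predicted probabilities exceed a constant $p_*>0$, and the eigenvalues of each $A_i$ are $\Theta(1)$.

**Jacobians.** Define a linear map $B$ from $\mathbb R^K$ to parameter space as follows. The components of $Bb$ are $(u_jb,\,0,\,w_j^\top b)$ for $j\in\mathcal N_+$, and zero for the other neurons. Then

$$B(s)^\top B(t)=u(s)^\top u(t)\,I+W(s)W(t)^\top.\tag{7}$$

By Lemmas 2 and 3(b), $u(s)^\top u(t)=\beta^2+o(1)$. Since $W$ is bounded, all $K$ singular values of $B$ are $\Theta(1)$.

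Compare (5) with $\sqrt d\,B$, using Lemma 3. The neurons in $\mathcal N_+$ contribute a difference of total norm $O(\|X\|_F)=O(1)$. Those in $\mathcal N_-$ contribute nothing. Each of the $O(\omega^3\sqrt d)$ neurons in $\mathcal N_0$ contributes a block of norm $O(\omega)$. Thus

$$J_i^\top=\sqrt d\,B+\Delta_i,\qquad\|\Delta_i\|^2=O(\omega^5\sqrt d)=O(\eta d).\tag{8}$$

**Leading terms.** The Hessian of sample $i$ is $J_i^\top A_iJ_i+S_i$, where $S_i$ is block diagonal over neurons. Its $j$th block couples $w_j$ to $(v_j,u_j)$ through $s_{ij}r_i(z_i^\top,\sqrt d)$, so $\|S_i\|=O(\sqrt d)$. Consequently $H,H_c\succeq-O(\sqrt d)I$.

Let $\pi_c$ be the class proportions and put $\Sigma_{\rm top}=\sum_c\pi_c(g_c-g)(g_c-g)^\top$. This matrix has rank at most $K$, and its range is the identifier. By (8),

$$\hat g_i-g=\sqrt d\,B(r_i-\bar r)+O(\sqrt{\eta d}).$$

Let $P_B$ project onto the range of $B$. For each $M\in\{H,H_c,\Sigma,\Sigma_{\rm top}\}$ we obtain

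$$M=d\,BQ_MB^\top+O(d\sqrt\eta),\qquad\|(I-P_B)M(I-P_B)\|=O(\eta d).\tag{9}$$

Here $Q_H$ and $Q_{H_c}$ are the overall and class averages of the $A_i$. The matrix $Q_\Sigma$ is the covariance of the $r_i$, and $Q_{\Sigma_{\rm top}}$ is the $\pi$-weighted covariance of their class means $\bar r_c$.

**Nondegeneracy.** Every $Q_M$ is bounded, and $Q_H,Q_{H_c}$ have smallest eigenvalue $\Theta(1)$. Since $Q_\Sigma\succeq Q_{\Sigma_{\rm top}}$, it remains to bound the latter from below.

Take a unit vector $b$, and let $c_+$ and $c_-$ index the largest and smallest entries of $Eb$. These entries differ by at least $1/\sqrt C$, because $Eb$ is a unit vector with zero sum. From $b^\top r_i=p_i^\top Eb-(Eb)_{y_i}$ we get

$$b^\top\bar r_{c_+}\le-p_*/\sqrt C,\qquad b^\top\bar r_{c_-}\ge0 .$$

Both classes have weight at least $1/n$, so $b^\top Q_{\Sigma_{\rm top}}b\ge p_*^2/(2nC)$.

**Conclusion.** Weyl's inequality and the first estimate in (9) show that the top $K$ eigenvalues of each $M$ are $\Theta(d)$. The second estimate and the Courant–Fischer theorem give $\lambda_{K+1}(M)\le O(\eta d)$. Together with $M\succeq-O(\sqrt d)I$, this proves part 1. It also shows that $\Sigma_{\rm top}$ has rank $K$.

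We use the Davis–Kahan theorem in the following form [19]. If $M_0\succeq0$ has rank $K$ and $M$ is symmetric, their top-$K$ eigenprojectors differ by at most $\|M-M_0\|/\lambda_K(M_0)$ times a constant depending on $K$. By (9), all the top-$K$ projectors, including $P$, are within $O(\sqrt\eta)$ of $P_B$. Hence $\|(I-P)B\|=O(\sqrt\eta)$, and part 2 follows from (9).

Finally, (8) gives $\|(I-P)J_i^\top\|^2=O(\eta d)$, which completes part 3. ∎

## C Proof of Theorem 2

**The angles.** By Lemmas 2 and 4, $X(s)^\top X(t)=\Phi(s)^\top D^2\Phi(t)+o(1)$. Inserting its upper left block into (7) gives

$$\begin{aligned}B(s)^\top B(t)&=\beta^2I+\alpha^2\Phi_{11}(s)^\top\Phi_{11}(t)+\beta^2\Phi_{21}(s)^\top\Phi_{21}(t)+o(1)\\&=\kappa\,\Phi_{11}(s)^\top\,\Omega(s,t)\,\Phi_{11}(t)+o(1).\end{aligned}\tag{10}$$

By Lemma 1, $Y^\top Y=I$, so $\Omega(t,t)=I$. The columns of $\kappa^{-1/2}B\Phi_{11}^{-1}$ are therefore an asymptotically orthonormal basis of the range of $B$. Their matrix of inner products between times $s$ and $t$ tends to $\Omega(s,t)$. Appendix B shows that the top projectors are within $o(1)$ of $P_B$, which proves the first claim.

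We have $\Omega(0,t)=(1-\rho)I+\rho\,\Phi_{11}(t)^{-1}$. By Lemma 1, the singular values of $\Phi_{11}^{-1}$ are the numbers $\psi(\sigma_j(Z))$. Adding a matrix changes each ordered singular value by at most the norm of that matrix. Treating $(1-\rho)I$ as the perturbation gives the upper bound in (3). Treating $\rho\,\Phi_{11}^{-1}$ as the perturbation gives the lower bound.

**Separable data.** Choose affine logits $f_i^\circ=Z^\circ z_i+q^\circ$ with $(Ef_i^\circ)_{y_i}\ge(Ef_i^\circ)_c+1$ for all $c\ne y_i$. In this paragraph, evaluate $p_i$ and $r_i$ at $Zz_i+q^*(Z)$, where $q^*(Z)$ is the optimal bias. Then $\sum_ir_i=0$, and so

$$-\langle R,Z^\circ\rangle=-\frac1n\sum_ir_i^\top f_i^\circ\ \ge\ \frac1n\sum_i(1-p_{i,y_i}).$$

Lemma 1 gives $\kappa\int_0^\infty\|R\|_F^2\,dt\le\bar{\mathcal L}(0)$, so $R\to0$ along a sequence of times tending to infinity. Along that sequence every $p_{i,y_i}$ tends to $1$. By monotonicity, $\bar{\mathcal L}(Z(t))\to0$.

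As $\bar{\mathcal L}$ is continuous and positive, $\sigma_1(Z(t))\to\infty$. Now (3) gives the claim on $\vartheta_1$. When $C=2$ we have $K=1$, and both sides of (3) tend to $1-\rho$.

**One-hot data.** For a permutation matrix $\Pi$, the map $Z\mapsto(E^\top\Pi E)Z\Pi^\top$ multiplies $Z$ by orthogonal matrices and preserves $\bar{\mathcal L}$. It therefore maps solutions of the smooth equation (12) below to solutions, and it fixes $Z(0)=0$.

By uniqueness, $EZ(t)$ commutes with all permutation matrices. Its columns have zero sum, so it is a multiple of $I-\mathbf 1\mathbf 1^\top/C$. Thus all $K$ singular values of $Z(t)$ are equal. They diverge because the data are separable, and (3) finishes the proof. ∎

## D Proof of Theorem 3

**Parameter change.** By Lemmas 2 and 3, the coordinates outside $X$ move by $o(1)$ in total norm. Hence Lemma 4 gives

$$\|\theta(t+h)-\theta(t)\|\to\|D(\Phi(t+h)-\Phi(t))\|_F .$$

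Write $\Gamma=\Phi_{11}^\top\Phi_{11}$ and $\Gamma'=\Phi_{22}^\top\Phi_{22}$. The blocks of (1) are

$$\dot\Phi_{11}=-\Phi_{12}R^\top,\quad\dot\Phi_{12}=-\Phi_{11}R,\quad\dot\Phi_{21}=-\Phi_{22}R^\top,\quad\dot\Phi_{22}=-\Phi_{21}R .$$

By the identities (11) of Lemma 1, each block row of $\dot\Phi$ has squared Frobenius norm $\langle R,\Gamma R+R\Gamma'-R\rangle$. Put $\chi=\sqrt{\kappa^2+4\|Z\|^2}$. Then (12) gives

$$\|D\dot\Phi\|_F^2=-\langle R,\dot Z\rangle\in\big[\kappa\|R\|_F^2,\ \chi\|R\|_F^2\big].$$

This is positive by Lemma 1. For small $h$ the limiting distance is therefore nonzero, and the instability converges by Theorem 2.

**Subspace change.** Let $\Psi=\binom{0}{\Phi_{22}}$. The identities (11) give $Y^\top\Psi=\Phi_{12}$ and $\Psi^\top(I-YY^\top)\Psi=I$. Differentiating the definition of $Y$,

$$\dot Y=(Y\Phi_{12}-\Psi)R^\top\Phi_{11}^{-1}=-(I-YY^\top)\Psi R^\top\Phi_{11}^{-1}.$$

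Thus $Y^\top\dot Y=0$ and $\|\dot Y\|_F^2=\operatorname{Tr}(R^\top\Gamma^{-1}R)$.

The matrix $\bar U=\binom{\sqrt{1-\rho}\,I}{\sqrt\rho\,Y}$ has orthonormal columns. It satisfies $\bar U(s)^\top\bar U(t)=\Omega(s,t)$ and $\bar U^\top\dot{\bar U}=0$. Therefore

$$K-\|\Omega(t,t+h)\|_F^2=\|(I-\bar U(t)\bar U(t)^\top)\bar U(t+h)\|_F^2=h^2\rho\|\dot Y\|_F^2+o(h^2).$$

**The ratio.** Combining the two computations,

$$\mathcal I(t)^2=\frac{\rho\,\operatorname{Tr}(R^\top\Gamma^{-1}R)}{K\,\|D\dot\Phi\|_F^2}.$$

The eigenvalues of $\Gamma^{-1}$ lie between $2\kappa/(\kappa+\chi)\ge\kappa/\chi$ and $\psi(\sigma_K(Z))^2$. Since $\rho\kappa=\beta^2$, both bounds follow. They coincide at $t=0$, where $Z=0$. ∎

## E Proof of Theorem 4

By Lemma 4, $f_i\to Zz_i+q^*(Z)$ uniformly on $[t_0,T]$. Equation (1) depends only on the dataset and $\kappa$. The same is therefore true of the limits of $p_i$, $r_i$, $A_i$ and the matrices $Q_M$ in (9).

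By (10), $B^\top B\to\kappa\Gamma$, where $\Gamma=\Phi_{11}^\top\Phi_{11}$. By (9), the top $K$ eigenvalues of $M/d$ converge to those of $\kappa\,\Gamma^{1/2}(\lim Q_M)\Gamma^{1/2}$, and all others converge to zero. By (8), $\hat g_i^\top\hat g_{i'}/d=\kappa\,r_i^\top\Gamma r_{i'}+o(1)$. None of these limits involves $\rho$ or $\gamma$.

Since $\|Y(s)^\top Y(t)\|\le1$, every singular value of (2) is at least $1-2\rho$. The long-time overlap follows from Theorem 2. ∎

## F Auxiliary Lemmas

**Lemma 1 (the limiting equation).** *The function $\mathcal L_0(Z,\cdot)$ is coercive, uniformly for bounded $Z$. It has a unique minimizer $q^*(Z)$, which is smooth in $Z$. Equation (1) has a unique global solution. With $\Gamma=\Phi_{11}^\top\Phi_{11}$ and $\Gamma'=\Phi_{22}^\top\Phi_{22}$,*

$$\Gamma=I+\Phi_{21}^\top\Phi_{21},\qquad\Gamma'=I+\Phi_{12}^\top\Phi_{12},\qquad\Phi_{11}^\top\Phi_{12}=\Phi_{21}^\top\Phi_{22}.\tag{11}$$

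*The eigenvalues of $\Gamma$ are $\psi(\sigma_j(Z))^{-2}$ for $j\le K$, and*

$$-\dot Z=\kappa(\Gamma R+R\Gamma'-R)=\Big(ZZ^\top+\tfrac{\kappa^2}4I\Big)^{1/2}R+R\Big(Z^\top Z+\tfrac{\kappa^2}4I\Big)^{1/2}.\tag{12}$$

*In particular, $\frac d{dt}\bar{\mathcal L}(Z)\le-\kappa\|R\|_F^2$. If the class means are not all equal, then $R(t)\neq0$ for all $t$.*

Equation (12) is the equation of [14], applied to the loss $\bar{\mathcal L}$.

*Proof.* Choose a sample whose label indexes the smallest entry of $Eq$. Its loss is at least $\|q\|/\sqrt C-2\max_i\|Zz_i\|$, which proves coercivity. The Hessian in $q$ is positive definite, so $q^*$ is unique, and it is smooth by the implicit function theorem. The gradient $\nabla\bar{\mathcal L}(Z)=\nabla_Z\mathcal L_0(Z,q^*(Z))$ is smooth and bounded. Hence (1) has a unique global solution.

The matrix $I_\pm=\operatorname{diag}(I_K,-I_k)$ anticommutes with the symmetric block matrix in (1). So $\Phi I_\pm\Phi^\top=I_\pm$ at all times. This implies $\Phi^\top I_\pm\Phi=I_\pm$, which is (11). It also gives

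$$\Phi_{12}\Phi_{12}^\top=\Phi_{11}\Phi_{11}^\top-I,\qquad\Phi_{21}\Phi_{21}^\top=\Phi_{22}\Phi_{22}^\top-I.$$

Therefore $ZZ^\top=\kappa^2(\Gamma^2-\Gamma)$ and $Z^\top Z=\kappa^2(\Gamma'^2-\Gamma')$. Since $\Gamma\succeq I$, we get $\kappa(\Gamma-\frac12I)=(ZZ^\top+\frac{\kappa^2}4I)^{1/2}$, and likewise for $\Gamma'$. This gives the eigenvalues. Differentiating $Z=\kappa\Phi_{11}^\top\Phi_{12}$ gives (12).

At $Z=0$, the optimal prediction is the vector of class proportions $\pi$. The $c$th row of $ER(0)$ is then $\pi_c(\bar z-\bar z_c)^\top$, where $\bar z$ and $\bar z_c$ are the overall and class means. So $R(0)\ne0$ if the class means are not all equal. A point with $R=0$ is an equilibrium of (1), and by uniqueness it cannot be reached in finite time. ∎

**Lemma 2 (initialization).** *For all large $d$, with probability at least $1-\delta$, the following hold at time $0$:*

$$\max_j\big(\|w_j\|+\|v_j\|+|u_j|\big)\le\omega/\sqrt d,\qquad|\mathcal N_0|=O(\omega^3\sqrt d),$$

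$$X^\top X=D^2+o(1),\qquad\|u\|^2=\beta^2+o(1),\qquad\sqrt d\,\|X^\top u\|=O(1).$$

*Proof.* All coordinates are independent centered Gaussians of variance $O(1/d)$, so the first bound follows from a union bound. The density of $u_j$ is $O(\sqrt d)$, so $\mathbb E|\mathcal N_0|=O(m\tau\sqrt d)$. Markov's inequality gives the second bound.

Since $\tau=o(d^{-1/2})$, we have $\Pr(u_j>\tau)\to\frac12$ and $m\,\mathbb E[u_j^2\mathbf 1\{u_j>\tau\}]\to\beta^2$. Hence $\mathbb E[X^\top X]\to D^2$ and $\mathbb E\|u\|^2\to\beta^2$, while $\mathbb E[X^\top u]=0$ exactly. Each entry of these three quantities is a sum of $m$ independent terms of variance $O(d^{-2})$. Chebyshev's inequality gives the remaining bounds. ∎

**Lemma 3 (almost all gates stay fixed).** *On the event of Lemma 2, for large $d$, the following hold on $[0,T]$.*

*(a) For every sample $i$, we have $\zeta_{ij}>0$ on $\mathcal N_+$, $\zeta_{ij}<0$ on $\mathcal N_-$, and $|\zeta_{ij}|\le2\omega^3/\sqrt d$ on $\mathcal N_0$. The neurons in $\mathcal N_-$ do not move.*

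*(b) For every neuron $j$, we have $\|w_j\|+\|v_j\|=O(\omega/\sqrt d)$ and $|u_j(t)-u_j(0)|=O(\omega/d)$.*

*(c) $f_i=\hat Zz_i+q+o(1)$. The initial loss, the path length, $\|X\|_F$, $\|u\|$ and $\|q\|$ are $O(1)$.*

*(d) $\int_0^T\|\dot\Lambda\|\,dt=O(1)$ and $\sup_t\|\Lambda(t)\|=O(d^{-1/2})$.*

*Proof.* We will repeatedly integrate by parts in the form

$$\Big\|\int_s^tF\dot y\Big\|\le\sup\|y\|\,\Big(2\sup\|F\|+\int_s^t\|\dot F\|\Big).\tag{13}$$

Let $T_*\le T$ be the largest time such that, on $[0,T_*]$ and for all $j$,

$$\|w_j\|+\|v_j\|\le\omega^2/\sqrt d,\qquad|u_j(t)-u_j(0)|\le\tau/2 .\tag{14}$$

These inequalities are strict at time $0$. We prove (a)–(d) on $[0,T_*]$, with constants independent of $T_*$. For large $d$, part (b) strictly improves (14), so continuity then forces $T_*=T$.

**Step 1: gates and logits.** By (14), $|v_j^\top z_i|<\sqrt d\,\tau/2$ for large $d$, which gives (a). The total contribution of $\mathcal N_0$ to a logit vector is at most

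$$|\mathcal N_0|\cdot\frac{\omega^2}{\sqrt d}\cdot\frac{2\omega^3}{\sqrt d}=O(\omega^8/\sqrt d).$$

So $f_i=\hat Zz_i+q+o(1)$, and hence $\mathcal L=\mathcal L_0(\hat Z,q)+o(1)$.

By Lemma 2 the initial loss is $O(1)$, and by (6) so is the path length. Thus $X$ and $u$ are bounded and have total variation $O(1)$ in Frobenius norm. The loss does not increase, so the coercivity in Lemma 1 gives $\|q\|=O(1)$. This proves (c).

Also $\|u(t)-u(0)\|\le\sqrt m\,\tau=o(1)$, so $\|u\|^2\ge\beta^2/2$.

**Step 2: the mean residual.** By (a) and (5),

$$\dot W=-\hat RV^\top-\dot\Lambda u^\top,\qquad\dot V=-W^\top\hat R,\qquad\dot u=-W^\top\dot\Lambda.\tag{15}$$

The matrix $\hat R$ is bounded. The first equation therefore gives $\|\dot\Lambda\|\,\|u\|\le\|\dot W\|_F+O(1)$, so $\int\|\dot\Lambda\|=O(1)$.

To bound $\Lambda$ itself, put $\xi=\sqrt d\,V^\top u$ and $\Xi=\|u\|^2I+WW^\top\succeq\frac{\beta^2}2I$. From (15),

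$$\dot q=-\hat R\xi-\sqrt d\,\Xi\dot\Lambda,\qquad\dot\xi=-\hat R^\top q-\sqrt d\,\hat Z^\top\dot\Lambda .$$

Solving the first equation for $\dot\Lambda$ and substituting,

$$\sqrt d\,\dot\Lambda=-\Xi^{-1}(\dot q+\hat R\xi),\qquad\dot\xi=-\hat R^\top q+\hat Z^\top\Xi^{-1}\hat R\,\xi+\hat Z^\top\Xi^{-1}\dot q .$$

The matrices $\Xi^{-1}$ and $\hat Z^\top\Xi^{-1}$ are bounded and have total variation $O(1)$, and $q$ is bounded. By (13), the integrals of both terms containing $\dot q$ are $O(1)$.

Since $\xi(0)=O(1)$ by Lemma 2, Grönwall's inequality applied to the equation for $\xi$ gives $\xi=O(1)$. Integrating the equation for $\Lambda$ then gives $\sqrt d\,\Lambda=O(1)$. This proves (d).

**Step 3: individual neurons.** For every $j$ we have $|(\zeta_{ij})_+-\sqrt d\,(u_j)_+|\le|v_j^\top z_i|$. So, whatever the gates are,

$$\|\dot v_j\|=O(\|w_j\|),\qquad\|\dot w_j\|\le O(\|v_j\|)+|u_j|\,\|\dot\Lambda\| .$$

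Here $|u_j|\le2\omega/\sqrt d$. Grönwall's inequality and (d) give

$$\|w_j\|+\|v_j\|=O(\omega/\sqrt d),\qquad\int\|\dot w_j\|=O(\omega/\sqrt d).$$

Let $\tau_0$ be the supremum of $|v_j^\top z_i|/\sqrt d$ over $i$, $j$ and $t\le T_*$. Then $\tau_0=O(\omega/d)$. While $u_j>\tau_0$, all gates of neuron $j$ equal $1$ and $\dot u_j=-w_j^\top\dot\Lambda$. While $u_j<-\tau_0$, we have $\dot u_j=0$. By (13) and (d), $u_j$ changes by $O(\omega/d)$ over any interval in whose interior $|u_j|>\tau_0$.

If $|u_j|\le\tau_0$ somewhere in $[0,t]$, split $[0,t]$ at the first and last such times. The two outer pieces are intervals of the kind just treated. Across the middle piece, $u_j$ changes by at most $2\tau_0$. In all cases $|u_j(t)-u_j(0)|=O(\omega/d)$, which proves (b). ∎

**Lemma 4 (convergence).** *On the event of Lemma 2, $\sup_{t\le T}\|X(t)-X(0)\Phi(t)\|_F=o(1)$. For each fixed $t_0>0$, we also have $f_i=Zz_i+q^*(Z)+o(1)$ uniformly on $[t_0,T]$.*

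*Proof.* By Lemma 3(c),

$$\bar r=\nabla_q\mathcal L_0(\hat Z,q)+o(1),\qquad\hat R=\nabla_Z\mathcal L_0(\hat Z,q)+o(1).$$

On bounded sets $\mathcal L_0$ is uniformly strongly convex in $q$, so $\|q-q^*(\hat Z)\|\le O(\|\bar r\|)+o(1)$. Lemma 3(d) gives $\int_0^T\|\bar r\|=O(d^{-1/2})$. Therefore

$$\int_0^T\|q-q^*(\hat Z)\|\,dt=o(1),\qquad\int_0^T\|\hat R-\nabla\bar{\mathcal L}(\hat Z)\|\,dt=o(1).\tag{16}$$

Also $\int_0^t\dot\Lambda u^\top=O(d^{-1/2})$, by (13) and Lemma 3(d).

For a matrix $X$ with $K+k$ columns, let $R_X$ be $\nabla\bar{\mathcal L}$ evaluated at the upper right block of $X^\top X$. Define

$$\mathcal F(X)=-X\begin{pmatrix}0&R_X\\R_X^\top&0\end{pmatrix}.$$

On Frobenius balls, $\mathcal F$ is Lipschitz with a constant independent of the number of rows. By (15) and (16),

$$X(t)=X(0)+\int_0^t\mathcal F(X(s))\,ds+o(1).$$

Now put $\tilde X=X(0)\Phi$. By Lemma 2 and (11), the upper right block of $\tilde X^\top\tilde X$ is

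$$\alpha^2\Phi_{11}^\top\Phi_{12}+\beta^2\Phi_{21}^\top\Phi_{22}+o(1)=Z+o(1).$$

So $\tilde X$ satisfies the same integral equation up to $o(1)$. Grönwall's inequality proves the first claim. In particular, $\hat Z=Z+o(1)$.

For the second claim, let $\mathcal E(t)=\mathcal L_0(\hat Z,q)-\bar{\mathcal L}(\hat Z)\ge0$. By (16), $\int_0^T\mathcal E=o(1)$. Moreover,

$$\mathcal L(\theta(t))=\bar{\mathcal L}(Z(t))+\mathcal E(t)+o(1).$$

The left side does not increase, and $\bar{\mathcal L}(Z(t))$ is Lipschitz on $[0,T]$. So $\mathcal E(t)\le\mathcal E(s)+O(t-s)+o(1)$ for $s\le t$. For $0<h\le t_0\le t$, averaging over $s\in[t-h,t]$ gives

$$\mathcal E(t)\le\frac1h\int_0^T\mathcal E+O(h)+o(1).$$

Letting $d\to\infty$ and then $h\to0$ shows that $\sup_{[t_0,T]}\mathcal E\to0$. Strong convexity in $q$ now gives $q=q^*(Z)+o(1)$ on $[t_0,T]$, and Lemma 3(c) completes the proof. ∎
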